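# Secrecy Capacity of Parallel and MIMO Gaussian Relay-Eavesdropper Channels to Within a Constant Gap per Dimension, for Most Channel Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian relay channel with a trusted full-duplex relay, a passive eavesdropper, and $L$ real signal dimensions (subchannels or antennas) per terminal. The noises are independent and all terminals know the channel. We give an explicit rate $R^*$, the minimum of six log-determinant expressions, and show that the secrecy capacity lies between $R^*-26L-\Gamma$ and $R^*+7L$, where $\Gamma$ is an explicit penalty. For a fixed channel, $\Gamma\le 3L$ if the relay hears the source at least as well as the destination does, or at least as well as the eavesdropper does. For any fixed channel, $\Gamma\le(9+t)L$ for all scalings in $[1,2]$ of the relay-to-destination link outside a set of measure $2^{-t}$. For the parallel channel with positive gains and equal source and relay powers, we obtain the exact secure degrees of freedom with no exceptional set, and show that coding across subchannels can double them. Applied to i.i.d. Rayleigh fading, the bounds give the ergodic secrecy capacity to within a constant for all powers and path losses.

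## I. Introduction

A wireless transmission reaches receivers for which it was not meant. Physical layer security protects it without a shared key, by using the differences between the channels of the intended and unintended receivers. A trusted relay can enlarge these differences by forwarding the message or by jamming the eavesdropper. The difficulty is to decide how it should combine the two.

The wiretap channel was solved by Wyner [1] and by Csiszár and Körner [2], and its multi-antenna version is also solved (see [3]). Lai and El Gamal [4] introduced the relay-eavesdropper channel, with decode-and-forward (DF) and noise forwarding (NF) schemes. Capacity results for a class with orthogonal components appear in [5], and a noisy network coding scheme in [6]. Awan, Zaidi and Vandendorpe [7] considered $L$ parallel subchannels. For the Gaussian model they gave a lower bound that selects DF or NF on each subchannel [7, Corollary 1], and an upper bound of multi-antenna wiretap type [7, Theorem 3]. The distance between these bounds can be arbitrarily large.

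More is known when the relay does not hear the source and can only jam. He and Yener [8] showed that structured codes then give positive secure degrees of freedom. Xie and Ulukus [9] found the value $1/2$ for almost all gains, and Nafea and Yener [10] treated generic multi-antenna channels. Finer approximations for classes of scalar channels are given in [11], [12]. Lee, Zhao and Khisti [13] found the secure degrees of freedom of a diamond network whose relays are fed by links that the eavesdropper cannot hear.

We study the Gaussian model of [7] and its extension to arbitrary channel matrices. Here the relay learns the message causally, from a transmission that the eavesdropper also hears. We know of no published constant-gap characterization for either model.

***Contributions.*** We first prove an upper bound $R^*+7L$ for every channel. Of the six terms in $R^*$, the first plays the role of the upper bound in [7]. The other five account for what the relay can learn and for the price of its jamming.

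We then prove a lower bound $R^*-26L-\Gamma$. The relay jams and forwards simultaneously. It also transmits the sum of a decoded message index and its own jamming index. This sum reveals almost nothing about the message, but it lets the destination remove the jamming.

Next we show that $\Gamma$ is at most a constant per dimension when the relay hears the source well enough, and otherwise outside a small set of gains. We deduce the secure degrees of freedom of the parallel channel, and a constant-gap result for i.i.d. Rayleigh fading.

Several tools are borrowed. Bounding the jammer's randomness from both sides is the method of [9], [13]. Aligned jamming, and the fact that a real sum carries at most one bit per dimension more than a modular sum, are from [8]. Block Markov coding and backward decoding are from [14], [15]. Constant gaps outside a small set of gains were established for interference networks in [16], [17]. Sorting error events by linear dependence follows [18].

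Section II gives the model and the general bounds. Section III treats the parallel channel, Section IV treats fading, and Section V concludes. The theorems are proved in the appendices.

***Notations.*** Logarithms have base 2, and $[x]^+=\max\{x,0\}$. Boldface letters denote positive semidefinite matrices, $\mathbf I$ is the identity, and $\preceq$ is the semidefinite order. We write $\langle\mathbf M\rangle=\mathbb E[\frac12\log\det\mathbf M]$, where the expectation is over the channel matrices if these are random.

## II. Gaussian Channel

### A. Channel Model

**Definition 1.** At time $i$, the relay, destination and eavesdropper receive
$$
\begin{aligned}
Y_{1,i}&=GX_{1,i}+Z_{1,i},\\
Y_i&=AX_{1,i}+BX_{2,i}+Z_i,\\
Y_{2,i}&=CX_{1,i}+DX_{2,i}+Z_{2,i}.
\end{aligned}\tag{1}
$$
Here $X_{1,i},X_{2,i}\in\mathbb R^L$ are the source and relay inputs, and all noise vectors are independent $\mathcal N(0,\mathbf I)$. The state $(A,B,C,D,G)$ consists of real $L\times L$ matrices. It is either fixed or i.i.d. in time, with $\mathbb E\log(1+\|\cdot\|)<\infty$ for each matrix. All terminals know the state sequence in advance.

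Unequal numbers of antennas are covered by padding with zeros, and complex channels by separating real and imaginary parts.

**Definition 2.** A $(2^{nR},n)$ code has a uniform message $W$, a stochastic source encoder, and a decoder at the destination. The relay input $X_{2,i}$ is a function of $Y_1^{i-1}$, the states, and randomness private to the relay. The inputs satisfy $\frac1n\sum_i\mathbb E\|X_{k,i}\|^2\le L$ for $k=1,2$.

**Definition 3.** As in [7], $R$ is an achievable perfect secrecy rate if there are codes for which the error probability and $\frac1nI(W;Y_2^n\mid\text{states})$ tend to zero. The supremum of these rates is the secrecy capacity $C_s$.

### B. Upper Bound on the Perfect Secrecy Rate

Let $\mathrm{Cov}_*$ denote a conditional covariance computed for a given state with independent $\mathcal N(0,\mathbf I)$ inputs. Put $Y_0=BX_2+Z_0$, where $Z_0$ is a new standard Gaussian noise, and define
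$$
\begin{aligned}
\mathbf V&=\mathrm{Cov}_*(X_1|Y_2), & \mathbf V_1&=\mathrm{Cov}_*(X_1|Y_1,Y_2),\\
\mathbf U&=\mathrm{Cov}_*(X_1|Y_0,Y_2), & \mathbf U_1&=\mathrm{Cov}_*(X_1|Y_0,Y_1,Y_2),\\
\mathbf F&=\mathrm{Cov}_*(Y|Y_2), & \mathbf Q&=\mathrm{Cov}_*(X_2|Y_1,Y_2).
\end{aligned}
$$
With $\mathbf N=\mathbf I+D(\mathbf I+B^TB)^{-1}D^T$ and $\mathbf N_1=\mathbf I+C(\mathbf I+G^TG)^{-1}C^T$, these matrices are given by
$$
\begin{aligned}
\mathbf V^{-1}&=\mathbf I+C^T(\mathbf I+DD^T)^{-1}C, & \mathbf V_1^{-1}&=\mathbf V^{-1}+G^TG,\\
\mathbf U^{-1}&=\mathbf I+C^T\mathbf N^{-1}C, & \mathbf U_1^{-1}&=\mathbf U^{-1}+G^TG,\\
\mathbf F&=\mathbf I+[A\ B]\big(\mathbf I+[C\ D]^T[C\ D]\big)^{-1}[A\ B]^T, & \mathbf Q^{-1}&=\mathbf I+D^T\mathbf N_1^{-1}D.
\end{aligned}\tag{2}
$$
In particular, $\mathbf U_1\preceq\mathbf U\preceq\mathbf V\preceq\mathbf I$, $\mathbf U_1\preceq\mathbf V_1$, $\mathbf Q\preceq\mathbf I$, and
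$$
C\mathbf VC^T\preceq\mathbf I+DD^T,\quad C\mathbf UC^T\preceq\mathbf N,\quad D\mathbf QD^T\preceq\mathbf N_1,\quad G\mathbf V_1G^T\preceq\mathbf I.\tag{3}
$$

Set
$$
\boldsymbol\Sigma=\mathbf I+A\mathbf U_1A^T,\qquad s=\langle\boldsymbol\Sigma\rangle,\qquad r_0=\langle\mathbf I+G\mathbf UG^T\rangle,\qquad r_1=\langle\mathbf I+G\mathbf VG^T\rangle .
$$
Informally, $r_0$ is the rate that reaches the relay under the cover of jamming too weak to disturb the destination. The further rate $s$ reaches the destination under the same cover. The rate $r_1$ reaches the relay under the cover of full-power jamming. Define $R^*=\min\{\Lambda_1,\dots,\Lambda_6\}$, where
$$
\begin{aligned}
\Lambda_1&=\langle\mathbf F\rangle, & \Lambda_2&=r_1+\langle\mathbf I+A\mathbf V_1A^T\rangle,\\
\Lambda_3&=r_0+\langle\boldsymbol\Sigma+BB^T\rangle, & \Lambda_4&=r_1+\langle\boldsymbol\Sigma+B\mathbf QB^T\rangle,\\
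\Lambda_5&=\tfrac12\big(r_0+s+\langle\mathbf F+BB^T\rangle\big), & \Lambda_6&=\tfrac12\big(r_1+s+\langle\mathbf F+B\mathbf QB^T\rangle\big).
\end{aligned}\tag{4}
$$

**Theorem 1.** For every channel (1), $C_s\le R^*+7L$.

*Proof:* See Appendix I. ∎

### C. Lower Bound on the Perfect Secrecy Rate

Let $\Psi=\mathrm{Cov}_*((X_1,X_2)|Y_1,Y_2)^{1/2}$, and let $\Psi_1,\Psi_2$ be its first and last $L$ rows. Define
$$
M=\boldsymbol\Sigma^{-1/2}[A\Psi_1\ \ {-B\Psi_2}],\qquad \mathbf K=(\mathbf I+M^TM)^{-1},\qquad \omega=-\tfrac12\log\det\mathbf K .
$$
For nonzero $z\in\mathbb R^2$, and with identity blocks of order $2L$, put
$$
\mathbf K_z=[z_1\mathbf I\ \ z_2\mathbf I]\,\mathbf K\,[z_1\mathbf I\ \ z_2\mathbf I]^T,\qquad \phi(z)=\tfrac12\log\det(\mathbf I+\mathbf K_z^{-1}).
$$
The penalty is
$$
\gamma=\sup_{z_1,z_2\in\mathbb Z\setminus\{0\}}\big[\phi(z)-\omega/2\big]^+,\qquad \Gamma=\mathbb E\gamma .\tag{5}
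$$

**Theorem 2.** For every channel (1), $C_s\ge R^*-26L-\Gamma$.

*Proof:* See Appendix II. ∎

**Remark 1.** The quantity $\omega$ is the sum rate available to one message layer and the jamming layer aligned with it. The quantity $\phi(z)$ resembles the computation rate [19] of their integer combination with coefficients $z$. Thus $\gamma$ is large only when one combination takes much more than half of the sum rate, a phenomenon studied in [17].

### D. The Gap Between the Bounds

**Theorem 3.** Fix a state.

1. If $A\mathbf V_1A^T\preceq\eta\boldsymbol\Sigma$, then $\gamma\le L\log(2+2\eta)$. The condition holds with $\eta=2$ if $G^TG\succeq A^TA$ or $G^TG\succeq C^TC$. In either case,
$$R^*-29L\le C_s\le R^*+7L .$$
2. Let the state be arbitrary, let $t\ge0$, and replace $B$ by $yB$. For all $y\in[1,2]$ outside a set of Lebesgue measure at most $2^{-t}$, the resulting channel has $\gamma\le(9+t)L$, and hence
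$$R^*-(35+t)L\le C_s\le R^*+7L .$$

*Proof:* The bounds on $\gamma$ are proved in Appendix III. The bounds on $C_s$ then follow from Theorems 1 and 2. ∎

**Remark 2.** No rank assumption is made on the matrices. The choice $G=0$ gives the wiretap channel with a multi-antenna helper. The constants have not been optimized, and at moderate signal-to-noise ratios the bounds of [7] may be numerically better.

## III. Parallel Channel

On subchannel $l=1,\dots,L$, the model of [7] is
$$
Y_{1l}=X_{1l}+Z_{1l},\quad Y_l=X_{1l}+\sqrt{\rho_{1l}}X_{2l}+Z_l,\quad Y_{2l}=X_{1l}+\sqrt{\rho_{2l}}X_{2l}+Z_{2l}.\tag{6}
$$
The noises are independent with variances $\sigma_{1l}^2,\sigma_l^2,\sigma_{2l}^2$, and the total powers are $P_1,P_2$. After rescaling, this is (1) with nonnegative diagonal matrices whose entries satisfy
$$
A_l^2=\frac{P_1}{L\sigma_l^2},\quad B_l^2=\frac{\rho_{1l}P_2}{L\sigma_l^2},\quad C_l^2=\frac{P_1}{L\sigma_{2l}^2},\quad D_l^2=\frac{\rho_{2l}P_2}{L\sigma_{2l}^2},\quad G_l^2=\frac{P_1}{L\sigma_{1l}^2}.
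$$
All matrices in (2) are then diagonal. For instance,
$$
\mathbf F_{ll}=1+\frac{A_l^2+B_l^2+(A_lD_l-B_lC_l)^2}{1+C_l^2+D_l^2}.\tag{7}
$$
So $R^*$ is the minimum of six explicit sums over the subchannels. It requires no optimization over powers, correlations or relay modes.

**Corollary 1.** For the channel (6), $C_s\le R^*+7L$. If $\sigma_{1l}^2\le\max\{\sigma_l^2,\sigma_{2l}^2\}$ for every $l$, then $C_s\ge R^*-29L$. For arbitrary parameters, multiply every $\rho_{1l}$ by $y^2$. Then $C_s\ge R^*-(35+t)L$ for all $y\in[1,2]$ outside a set of measure at most $2^{-t}$.

*Proof:* Under the condition on the variances, part 1 of Theorem 3 gives $A\mathbf V_1A^T\preceq2\boldsymbol\Sigma$ on each subchannel, and hence for the whole channel. All claims now follow from Theorems 1–3. ∎

**Corollary 2.** Fix any positive variances and positive $\rho_{1l},\rho_{2l}$ in (6). Let $L'$ be the number of subchannels with $\rho_{1l}\ne\rho_{2l}$. As $P_1=P_2=P\to\infty$,
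$$
C_s=\min\{L',L/2\}\cdot\tfrac12\log P+O(1).
$$

*Proof:* The diagonal entries of $\mathbf N,\mathbf N_1,\mathbf V$ are of order 1, and those of $\mathbf U,\mathbf U_1,\mathbf V_1,\mathbf Q$ are of order $1/P$. By (7), $\mathbf F_{ll}$ is of order $P$ if $\rho_{1l}\neq\rho_{2l}$, and of order 1 otherwise. Up to bounded terms, $\Lambda_1,\dots,\Lambda_6$ therefore equal $\frac12\log P$ times
$$L',\quad L,\quad L,\quad L,\quad L/2,\quad (L+L')/2 .$$
Since $A\mathbf V_1A^T$ stays bounded and $\boldsymbol\Sigma\succeq\mathbf I$, part 1 of Theorem 3 shows that $\gamma$ stays bounded. ∎

**Remark 3.** The upper bound of [7, Theorem 3] is the maximum of $\sum_l[I(X_{1l},X_{2l};Y_l)-I(X_{1l},X_{2l};Y_{2l})]$ over Gaussian inputs. The normalized input covariance $\mathrm{Cov}_*((X_{1l},X_{2l})|Y_{2l})$ shows that this maximum is at least $\Lambda_1-L/2$. When $L'=L$, its pre-log is thus at least twice the true one. In the same regime the lower bound of [7, Corollary 1] stays bounded, because it is at most a sum of terms $\frac12\log\frac{1+x}{1+x'}$ with $x/x'$ bounded. Theorems 1 and 2 therefore each improve the corresponding bound of [7] by an unbounded amount.

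*Example:* Take $L=2$, $\rho_{11}\ne\rho_{21}$ and $\rho_{12}=\rho_{22}$. By Corollary 2, the two subchannels used alone have $1/2$ and $0$ secure degrees of freedom. Together they have $1$. It was observed in [7] that an achievable rate can benefit from coding across subchannels. Here the secrecy capacity itself is inseparable, by an asymptotic factor of two. Inseparability for interference channels was shown in [20].

## IV. Example Application

Consider the complex fading channel of [7, Section IV],
$$
Y_1=h_{sr}X_1+Z_1,\quad Y=h_{sd}X_1+h_{rd}X_2+Z,\quad Y_2=h_{se}X_1+h_{re}X_2+Z_2 .
$$
We take the five gains to be independent circularly symmetric Gaussian variables with arbitrary positive variances. They are i.i.d. in time and known in advance to all terminals. After normalizing the powers and noises, this is (1) with $L=2$. The matrices in (2) are multiples of $\mathbf I$. They are given by the scalar formulas with squared moduli in place of squares, and $\langle x\mathbf I\rangle=\mathbb E\log x$.

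**Corollary 3.** For all powers and all variances of the gains and noises, the ergodic secrecy capacity of this channel, in bits per complex channel use, satisfies
$$R^*-77\le C_s\le R^*+14 .$$

*Proof:* Condition on the phase of $h_{rd}$ and on the other gains. The modulus $|h_{rd}|$ has density $2x\mu^{-2}e^{-x^2/\mu^2}$ for some $\mu>0$. Apply part 2 of Theorem 3 on each interval $[2^k\mu,2^{k+1}\mu]$. This gives
$$
\Pr\{\gamma>2(9+t)\}\le2^{-t}\sum_{k\in\mathbb Z}4^{k+1}e^{-4^k}\le3\cdot2^{-t}.
$$
Hence $\Gamma\le2(9+\log3+\log e)<25$, and Theorems 1 and 2 apply. ∎

## V. Conclusions

One expression, (4), approximates the secrecy capacity of parallel and multi-antenna Gaussian relay-eavesdropper channels to within a constant per dimension, outside a small set of gains. No exception is needed when the relay hears the source well enough, or under i.i.d. Rayleigh fading. On the exceptional set Theorems 1 and 2 still hold, but we do not determine how much of the penalty $\Gamma$ is necessary. The exact secrecy capacity remains open.

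## Appendix I: Proof of Theorem 1

All information quantities are conditioned on the states. We drop the superscript $n$ and write
$$\bar I=\tfrac1nI,\qquad \bar h(O|O')=\tfrac1nh(O^n|O'^n)-\tfrac{\dim O}{2}\log2\pi e .$$
A Gaussian noise of covariance $\mathbf M$ then has $\bar h=\langle\mathbf M\rangle$. We omit terms that vanish as $n\to\infty$. Thus Fano's inequality and secrecy read $R\le\bar I(W;Y)$ and $\bar I(W;Y_2)=0$.

**Lemma 1.** Let $O_i\in\mathbb R^L$ and $O_i'$ be linear functions of the inputs and noises at time $i$, with $\mathrm{Cov}_*(O|O')\preceq\mathbf M$ and $\mathbf M\succ0$. For every code,
$$
\bar h(O|O')\le\frac1n\sum_ih(O_i|O_i')-\frac L2\log2\pi e\le\langle\mathbf M\rangle+0.8L .
$$

*Proof:* Subtract from $O_i$ the linear estimate based on $O_i'$ that is optimal for standard Gaussian inputs. The residual is $\alpha X_i+Z_i^\circ$, where $X_i=(X_{1,i},X_{2,i})$ and $\alpha\alpha^T+\mathrm{Cov}(Z_i^\circ)\preceq\mathbf M$. By causality, $Z_i^\circ$ is independent of $X_i$. After multiplication by $\mathbf M^{-1/2}$, the residual has mean energy at most $\mathbb E\|X_i\|^2+L$, whose average is at most $3L$. The Gaussian entropy bound and Jensen's inequality finish the proof, since $\frac12\log3<0.8$. ∎

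We often use the following consequence. Suppose $O$ contains an additive Gaussian noise of covariance $\mathbf M$, whose sequence is independent of the rest of $O$ and of $(O',\Theta,\Theta')$ jointly. Then
$$
\mathrm{Cov}_*(O|O')\preceq2\mathbf M\quad\Longrightarrow\quad\bar I(\Theta;O|O',\Theta')\le1.3L .\tag{8}
$$

Fix $(\mathbf P,r)\in\{(\mathbf I,r_0),(\mathbf Q,r_1)\}$. Besides $Y_0$, introduce the following signals, each with a new independent standard Gaussian noise:
$$
\begin{aligned}
Y_1'&=GX_1+Z_1', & T&=CX_1+\mathbf N^{1/2}Z_T,\\
T'&=CX_1+(\mathbf I+DD^T)^{1/2}Z_T', & S&=DX_2+(\mathbf I+D\mathbf PD^T)^{1/2}Z_S .
\end{aligned}
$$
Given $X_1^n$, the message is independent of all other signals. Given $Y_1^n$, the sequences $(X_2,Y_0,S)$ are independent of $(W,X_1,Y_1',T,T')$. Also,
$$
\max\{\bar I(X_1;Y_1|Y_1'),\ \bar I(X_1;Y_1|Y_1',T)\}\le\bar h(Z_1-Z_1')=L/2 .\tag{9}
$$
We measure the relay's own randomness at the destination by
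$$
\kappa=\bar I(X_2;Y_0|X_1,S)=\bar h(Y_0|X_1,S)=\bar h(Y|X_1,S).
$$

**a)** We first treat $\Lambda_1$ and $\Lambda_2$. Lemma 1 gives
$$R\le\bar I(W;Y|Y_2)\le\bar h(Y|Y_2)\le\Lambda_1+0.8L .$$
By (3) and (8) with $O'=Y_2$, we have $\bar I(W;T')\le1.3L$. Hence
$$
\begin{aligned}
R&\le1.3L+\bar I(X_1;Y_1,X_2,Y|T')\\
&\le1.3L+\bar h(Y_1|T')+\bar h(AX_1+Z|Y_1,T')\le\Lambda_2+2.9L .
\end{aligned}
$$

**b)** We next show that
$$
R\le\langle\mathbf F+B\mathbf PB^T\rangle-\kappa+1.6L .\tag{10}
$$
Jointly with $W$, the signal $Y_2'=CX_1+S$ is distributed as $Y_2$ plus independent noise of covariance $D\mathbf PD^T$. So $\bar I(W;Y_2')=0$, and
$$R\le\bar I(W;Y|Y_2')\le\bar h(Y|Y_2')-\kappa .$$
Let $\beta Y_2$ be the linear estimate of $Y$ that attains $\mathbf F$. Then $(B-\beta D)(B-\beta D)^T\preceq\mathbf F$. Since $\mathbf P\preceq\mathbf I$,
$$
\mathrm{Cov}_*(Y|Y_2')\preceq\mathbf F+\beta D\mathbf PD^T\beta^T\preceq3\mathbf F+2B\mathbf PB^T .
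$$
Lemma 1 now gives (10).

**c)** We show that
$$
\bar I(W;Y|T,Y_1',S)\le\min\{s,\ \langle\boldsymbol\Sigma+B\mathbf PB^T\rangle-\kappa\}+1.3L .\tag{11}
$$
Note that $\mathrm{Cov}_*(X_1|T,Y_1')=\mathbf U_1$. By (9) and Lemma 1, the left side is at most
$$
\bar I(X_1;Y_1,X_2,S,Y|T,Y_1')\le L/2+\bar h(AX_1+Z|T,Y_1')\le s+1.3L .
$$
The left side is also at most $\bar h(Y|T,Y_1',S)-\kappa$.

We claim that $\mathrm{Cov}_*(X_2|S)\preceq2\mathbf P$. This is clear for $\mathbf P=\mathbf I$. For $\mathbf P=\mathbf Q$ it follows from (2), because by (3) the noise in $S$ has covariance at most $2\mathbf N_1$. Thus $\mathrm{Cov}_*(Y|T,Y_1',S)\preceq2(\boldsymbol\Sigma+B\mathbf PB^T)$, and Lemma 1 gives the second bound in (11).

**d)** We show that
$$
\bar I(W;T,Y_1',S)\le r+\kappa+5.2L .\tag{12}
$$

*Case $\mathbf P=\mathbf Q$.* By secrecy, the left side is at most
$$
\bar I(W;Y_1'|Y_2)+\bar I(W;S|Y_2,Y_1')+\bar I(W;Y_0|Y_2,Y_1',S)+\bar I(W;T|Y_2,Y_1',S,Y_0).
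$$
The first term is at most $r_1+0.8L$. The second and fourth are each at most $1.3L$ by (8), since
$$\mathrm{Cov}_*(S|Y_2,Y_1')=\mathbf I+2D\mathbf QD^T,\qquad \mathrm{Cov}_*(T|Y_2,Y_0)=\mathbf N+C\mathbf UC^T\preceq2\mathbf N .$$
By (9), the third term is at most
$$\bar h(Y_0|Y_1',S)=\kappa+\bar I(X_1;Y_0|Y_1',S)\le\kappa+\bar I(X_1;Y_1|Y_1')\le\kappa+L/2 .$$
The total is at most $r_1+\kappa+3.9L$.

*Case $\mathbf P=\mathbf I$.* Here (8) applies to $S$ with $O'$ empty. Moreover, $(W,T,Y_1')$ and $(W,T,Y_1)$ have the same law. Therefore
$$
\bar I(W;T,Y_1',S)\le\bar I(W;T,Y_1)+1.3L,\qquad\bar I(X_2;Y_0|X_1)\le\kappa+1.3L .\tag{13}
$$
Let $E=D(\mathbf I+B^TB)^{-1}B^T$ and $\tilde Y=T+EY_0$. Then $EE^T\preceq\mathbf N$, and
$$\tilde Y-Y_2=\mathbf N^{1/2}Z_T-(DX_2-EY_0)-Z_2$$
has $\mathrm{Cov}_*$ equal to $2\mathbf N$. So (8) gives $\bar I(W;\tilde Y)\le1.3L$. Since $\tilde Y$ is independent of $X_1$ given $(T,Y_1)$,
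$$
\begin{aligned}
\bar I(W;T,Y_1)-1.3L&\le\bar I(X_1;T,Y_1|\tilde Y)=\bar I(X_1;T,Y_1)-\bar I(X_1;\tilde Y)\\
&=\big[\bar h(T,Y_1)-\bar h(\tilde Y)\big]+\big[\bar h(\tilde Y|X_1)-\langle\mathbf N\rangle\big].
\end{aligned}\tag{14}
$$

We now use the strict causality of the relay. Given $Y_1^{i-1}$, the sequence $Y_0^i$ is independent of $T^i$. Hence
$$
h(\tilde Y_i|\tilde Y^{i-1})\ge h(\tilde Y_i|T^{i-1},Y_1^{i-1},Y_0^i)=h(T_i|T^{i-1},Y_1^{i-1}).
$$
The chain rule then gives $h(T^n,Y_1^n)-h(\tilde Y^n)\le\sum_ih(Y_{1,i}|T_i)$. By Lemma 1, the first bracket in (14) is at most $r_0+0.8L$. The second bracket equals
$$\bar I(X_2;\tilde Y|X_1)+\langle\mathbf N+EE^T\rangle-\langle\mathbf N\rangle\le\bar I(X_2;Y_0|X_1)+L/2 .$$
Together with (13), this proves (12).

**e)** Adding (11) and (12) yields
$$
R\le r+\langle\boldsymbol\Sigma+B\mathbf PB^T\rangle+6.5L,\qquad R\le r+s+\kappa+6.5L .
$$
The first inequality covers $\Lambda_3$ and $\Lambda_4$. Adding the second to (10) eliminates $\kappa$ and gives
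$$2R\le r+s+\langle\mathbf F+B\mathbf PB^T\rangle+8.1L,$$
which covers $\Lambda_5$ and $\Lambda_6$. ∎

## Appendix II: Proof of Theorem 2

We may assume $\Gamma<\infty$. We construct a reliable code that leaks at most $4.5L$ bits per channel use, and then remove the leakage with an outer wiretap code.

**a) Rates.** The message has four parts $a,b,c,d$. The relay decodes $b$ and $c$. Parts $a,b$ are hidden by Gaussian jamming, and parts $c,d$ by aligned jamming. Put $R'=[R^*-s-18L-\Gamma]^+$, and define nonnegative rates by
$$
\begin{aligned}
R_a&=[s-3L]^+, & R_b&=\min\{R',[r_0-6L]^+\},\\
R_b+R_c&=\min\{R',[r_1-6L]^+\}, & R_b+R_c+R_d&=R' .
\end{aligned}
$$
Each of the following holds whenever its left side is positive:
$$
R_d\le R^*-s-r_1-12L-\Gamma,\tag{15}
$$
$$
R_c+R_d\le R^*-s-r_0-12L,\tag{16}
$$
$$
R_b+R_c+R_d\le R^*-s-12L .\tag{17}
$$

We also need, for $\mathbf P\in\{\mathbf Q,\mathbf I\}$,
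$$
\langle\mathbf F+B\mathbf PB^T\rangle\le r_1+\langle\mathbf I+A\mathbf V_1A^T+B\mathbf PB^T\rangle+0.8L .\tag{18}
$$
To prove it, take standard Gaussian inputs, and let $Y'$ be $Y$ plus independent Gaussian noise of covariance $B\mathbf PB^T$. Then $h(Y'|Y_2)\le I(X_1;Y_1|Y_2)+h(Y'|Y_1,Y_2)$, and $\mathrm{Cov}_*(Y'|Y_1,Y_2)\preceq\mathbf I+2A\mathbf V_1A^T+3B\mathbf PB^T$.

**b) Codebooks.** A frame has $m+1$ blocks of length $n$, with independent codebooks in each block. Let $\ell=\lceil\sqrt n\rceil$, and let $\mathbb T=[-\frac12,\frac12)$ with addition modulo 1.

The indices $a$ and $b$ take $\lceil2^{nR_a}\rceil$ and $\lceil2^{nR_b}\rceil$ values. The index $c$ and a jamming index $c'$ lie in $\{1,\dots,\nu_c\}^\ell$, where $\nu_c=\lceil2^{nR_c/\ell}\rceil$. The indices $d,d'$ and the number $\nu_d$ are defined likewise. The integer sum $c+c'$ takes $2^{nR_c+o(n)}$ values. An index of rate zero takes a single value.

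Draw four unstructured codebooks with independent uniform symbols. Three of them, $x_a(a)$, $x_b(b)$ and $x_j(c+c')$, have symbols in $\mathbb T^L$. The fourth, $x_u(b,c)$, has symbols in $\mathbb T^{2L}$.

At each time, draw a uniform matrix $g\in\mathbb T^{2L\times\ell}$ and independent uniform dithers $\theta,\theta'\in\mathbb T^{2L}$. Set
$$
x_d(d)=(gd+\theta)\bmod1,\qquad x_d'(d')=(gd'+\theta')\bmod1 .
$$
Construct $x_c,x_c'$ independently in the same way.

A surjective continuous homomorphism of tori preserves the uniform law. Hence two distinct words of any one codebook are independent and uniform. If $d-\hat d$ and $d'-\hat d'$ are linearly independent, then the four words $x_d(d),x_d(\hat d),x_d'(d'),x_d'(\hat d')$ are independent and uniform.

Call the rank of $(d-\hat d,\,d'-\hat d')$ the rank of the competitor $(\hat d,\hat d')$. A line contains at most $\nu_d$ points of the index cube. So at most $2\nu_d^{\ell+1}=2^{nR_d+o(n)}$ competitors have rank at most 1.

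**c) Encoding.** Let $\Omega=\mathrm{Cov}_*((X_1,X_2)|Y_2)^{1/2}$, with row blocks $\Omega_1,\Omega_2$. Then
$$
\Omega_1\Omega_1^T=\mathbf V,\quad\Psi_1\Psi_1^T=\mathbf V_1,\quad\Psi_2\Psi_2^T=\mathbf Q,\quad[A\ B]\Omega^2[A\ B]^T=\mathbf F-\mathbf I .
$$
The matrices $\Omega$, $\Psi$, $[C\ D]\Omega$ and $[C\ D]\Psi$ have operator norm at most 1.

In block $k\le m$, the source has uniform indices $(a_k,b_k,c_k,d_k)$, and the relay privately draws uniform $(c_k',d_k')$. Indices with subscript $0$ or $m+1$ are known constants. The inputs in block $k$ are
$$
\begin{aligned}
X_1&=\mathbf U_1^{1/2}x_a(a_k)+\mathbf U^{1/2}x_b(b_k)+\Omega_1x_c(c_k)+\Psi_1x_d(d_k)+\Omega_1x_u(b_{k-1},c_{k-1}),\\
X_2&=-\Omega_2x_c'(c_k')-\Psi_2x_d'(d_k')+\Omega_2x_u(b_{k-1},c_{k-1})+x_j(c_{k-1}+c_{k-1}')+Z_J .
\end{aligned}
$$
Here $Z_J\sim\mathcal N(0,\frac12(\mathbf I+B^TB)^{-1})$ is private and independent over time. The relay uses its estimates of $b_{k-1},c_{k-1}$. A transmitter stays silent in any block whose energy would exceed $nL$, so the power constraints always hold.

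We analyze an *ideal system*, in which nobody is silenced and every encoding or decoding step is given the correct results of earlier steps. The real system agrees with it outside the event $\mathcal E$ that some decoding step fails, or some energy exceeds $nL$, in the ideal system. The mean powers are at most $5L/12$ and $5L/6$. By Chebyshev's inequality, the energy events have vanishing probability.

**d) A pairwise error bound.** All decoders use minimum distance. In each step below, the effective noise $Z^\circ$ is independent over time and independent of the codebooks being searched. It also satisfies
$$\mathbb Ee^{\lambda^TZ^\circ}\le e^{3\|\lambda\|^2/4}\quad\text{for all }\lambda.\tag{19}$$
We check (19) using $\mathbb Ee^{\lambda^Tx}\le e^{\|\lambda\|^2/8}$ for $x$ uniform on a centered unit cube. By Chernoff's bound, a competitor whose signal differs from the true one by $\delta^n$ wins or ties with probability at most $\prod_ie^{-\|\delta_i\|^2/12}$.

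Suppose $\delta_i=Jx+\zeta$, where $x$ is uniform on $\mathbb T^N$ and independent of $\zeta$. Since $\|x\|^2\le N/4$,
$$
\mathbb Ee^{-\|\delta_i\|^2/12}\le e^{N/48}\sup_\zeta\int_{\mathbb R^N}e^{-(\|x\|^2+\|Jx+\zeta\|^2)/12}dx\le2^{2.65N}\det(\mathbf I+JJ^T)^{-1/2}.
$$
Apply the union bound given the states, and then the law of large numbers. A class of $2^{n\varrho+o(n)}$ such competitors causes vanishing error probability if
$$
\varrho<\langle\mathbf I+JJ^T\rangle-2.65N .\tag{20}
$$
Empty classes need not be considered.

**e) Decoding at the relay.** In block $k$, the relay subtracts the $x_u$ term and decodes $(b_k,c_k)$. Its effective noise is $Z_1+G\mathbf U_1^{1/2}x_a+G\Psi_1x_d$, which satisfies (19) by (3).

Competitors with only $b_k$ wrong require $R_b<r_0-2.65L$. Competitors with $c_k$ wrong require $R_b+R_c<r_1-5.3L$. Each condition holds whenever its class is nonempty.

**f) Decoding at the destination.** The destination works backward. On reaching block $k$, it knows $(b_k,c_k,c_k')$ and subtracts the terms in $x_b,x_c,x_c'$. It multiplies the result by $\boldsymbol\Sigma^{-1/2}$ and jointly decodes
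$$u=(b_{k-1},c_{k-1}),\qquad j=c_{k-1}+c_{k-1}',\qquad d_k,\qquad d_k' .$$
The values of $u$ and $j$ give the triple needed in block $k-1$. The effective noise $\boldsymbol\Sigma^{-1/2}(Z+BZ_J+A\mathbf U_1^{1/2}x_a)$ satisfies (19).

The table lists every class of competitors except the one treated in g). In each row, $x$ consists of the competitor's symbols in the listed layers, so $N\le4L$. These symbols are uniform and independent of the other terms of $\delta_i$. With the matrix $\mathbf M$ shown, $\langle\mathbf I+JJ^T\rangle\ge\langle\mathbf M\rangle-s$.

| Wrong among $u,j$ | $(\hat d,\hat d')$ | $\varrho$ | Layers | $\mathbf M$ | Bounds used |
|---|---|---|---|---|---|
| neither | only $\hat d$ wrong | $R_d$ | $x_d$ | $\mathbf I+A\mathbf V_1A^T$ | (15), $\Lambda_2$ |
| neither | only $\hat d'$ wrong | $R_d$ | $x_d'$ | $\boldsymbol\Sigma+B\mathbf QB^T$ | (15), $\Lambda_4$ |
| neither | rank 2 | $2R_d$ | $x_d,x_d'$ | $\mathbf I+A\mathbf V_1A^T+B\mathbf QB^T$ | (15), $\Lambda_6$, (18) |
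| $u$ | rank $\le1$ | $R_b+R_c+R_d$ | $x_u$ | $\mathbf F$ | (17), $\Lambda_1$ |
| $u$ | rank 2 | $R_b+R_c+2R_d$ | $x_u,x_d'$ | $\mathbf F+B\mathbf QB^T$ | (15), (17), $\Lambda_6$ |
| $j$ | rank $\le1$ | $R_c+R_d$ | $x_j$ | $\boldsymbol\Sigma+BB^T$ | (16), $\Lambda_3$ |
| $j$ | rank 2 | $R_c+2R_d$ | $x_j,x_d$ | $\mathbf I+A\mathbf V_1A^T+BB^T$ | (15), (16), $\Lambda_5$, (18) |
| both | any | $R_b+2R_c+2R_d$ | $x_u,x_j$ | $\mathbf F+BB^T$ | (16), (17), $\Lambda_5$ |

An entry $\Lambda_k$ in the last column stands for $R^*\le\Lambda_k$. If a class is nonempty, the inequalities quoted from (15)–(17) have positive left sides, and substitution gives $\varrho\le\langle\mathbf M\rangle-s-12L$. For example, in the seventh row,
$$
\varrho\le2\Lambda_5-2s-r_0-r_1-24L=\langle\mathbf F+BB^T\rangle-r_1-s-24L\le\langle\mathbf M\rangle-s-23.2L .
$$
Since $2.65N\le10.6L$, condition (20) holds in every row.

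Finally, the destination subtracts the decoded layers from $Y$ and decodes $a_k$ in the noise $Z+BZ_J$. This requires $R_a<s-2.65L$, which holds if $R_a>0$.

**g) The remaining class.** Here $u,j$ are correct, both $\hat d,\hat d'$ are wrong, and the rank is 1. Write $d-\hat d=p\zeta$ and $d'-\hat d'=q\zeta$, with $\zeta\in\mathbb Z^\ell\setminus\{0\}$ and coprime nonzero integers $p,q$.

At a given time, $\delta_i=Mv$, where $v=(v_1,v_2)\in(-1,1)^{4L}$ is the pair of symbol differences. We have $v\equiv(p\xi,q\xi)\bmod1$, where $\xi=g\zeta\bmod1$ is uniform on $\mathbb T^{2L}$. Put $f(v)=e^{-v^T\mathbf K^{-1}v/12}$. Then $e^{-\|Mv\|^2/12}\le e^{L/3}f(v)$.

Choose integers $p',q'$ with $pq'-p'q=1$. Summing $f$ over all integer translates of $(p\xi,q\xi)$ and averaging over $\xi$ gives
$$
\mathbb Ef(v)\le\sum_{w\in\mathbb Z^{2L}}\int_{\mathbb R^{2L}}f(p\xi+p'w,\ q\xi+q'w)\,d\xi .
$$
The change of variables $(\xi,w)\mapsto v$ preserves volume, and $w=-qv_1+pv_2$. Also, $f$ is $(12\pi)^{2L}2^{-\omega}$ times the $\mathcal N(0,6\mathbf K)$ density. Each integral is therefore that same factor times the $\mathcal N(0,6\mathbf K_z)$ density at $w$, where $z=(-q,p)$. Thus
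$$
\mathbb Ef(v)\le(12\pi)^{L}\,2^{-\omega}(\det\mathbf K_z)^{-1/2}\sum_we^{-w^T\mathbf K_z^{-1}w/12}.
$$

Let $\mathbf R=(\mathbf I+\mathbf K_z)^{-1}$, so that $\mathbf R\preceq\mathbf K_z^{-1}$ and $\mathbf R\preceq\mathbf I$. Jensen's inequality on the unit cube centered at each $w$ bounds the last sum by
$$
e^{L/72}\int_{\mathbb R^{2L}}e^{-x^T\mathbf Rx/12}dx=e^{L/72}(12\pi)^L\det(\mathbf I+\mathbf K_z)^{1/2}.
$$
Since $e^{25/72}(12\pi)^2<2^{11}$, we obtain, uniformly in $p$ and $q$,
$$
\mathbb Ee^{-\|\delta_i\|^2/12}\le2^{-\omega+\phi(z)+11L}\le2^{-\omega/2+\gamma+11L}.
$$

The class has at most $2^{nR_d+o(n)}$ members, so it suffices that $R_d<\frac12\mathbb E\omega-\Gamma-11L$. Now $\mathbb E\omega=\langle\boldsymbol\Sigma+A\mathbf V_1A^T+B\mathbf QB^T\rangle-s$. Hence $R^*\le\Lambda_6$ and (18) give $2(R^*-s-r_1)\le\mathbb E\omega+0.8L$. By (15),
$$R_d\le\tfrac12\mathbb E\omega-\Gamma-11.6L .$$
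This completes the proof that $\Pr(\mathcal E)\to0$ for fixed $m$.

**h) Leakage.** Let $W_0$ be the collection of source indices in a frame. We work in the ideal system and give the eavesdropper the codebooks and states.

First reveal all sums $c_k+c_k'$ and $d_k+d_k'$. Since $I(c_k;c_k+c_k')\le\ell\log\frac{2\nu_c-1}{\nu_c}\le\ell$, and likewise for $d_k$, these leak at most $2\ell$ bits per block.

Next reveal the real sums $x_c+x_c'$ and $x_d+x_d'$. Each coordinate lies in $[-1,1)$ and is already known modulo 1. This leaks at most $4L$ further bits per channel use.

After the known terms are subtracted, $Y_2$ becomes
$$
\Big(C\mathbf U_1^{1/2}x_a+C\mathbf U^{1/2}x_b+[C\ D](\Omega x_c+\Psi x_d+\Omega x_u)\Big)+(DZ_J+Z_2).
$$
Averaged over the codebooks, the first term has covariance at most $(2\mathbf N+3\mathbf I)/12\preceq\frac5{12}\mathbf N$. Given the states, the second term is Gaussian, is independent of all indices and codebooks, and has covariance at least $\frac12\mathbf N$. By the Gaussian entropy bound, this observation leaks at most $\frac L2\log\frac{11}6<\frac L2$ further bits per channel use.

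The leakage per frame is thus at most $(m+1)(4.5Ln+2\ell)$. The real and ideal observations agree outside $\mathcal E$. Conditioning on the indicator of $\mathcal E$ shows that the real leakage exceeds the ideal one by at most $1+\Pr(\mathcal E)H(W_0)=o(n)$.

**i) The outer code.** Let $\hat W_0$ be the destination's estimate of $W_0$. Let $O$ be the eavesdropper's observation of a frame, including the states. By Fano's inequality and averaging, some fixed choice of codebooks satisfies
$$
I(W_0;\hat W_0)-I(W_0;O)\ge mn(R_a+R')-4.5L(m+1)n-o(n).
$$
Repeat the frame with fresh private randomness. This creates a memoryless wiretap channel with finite input $W_0$ and outputs $\hat W_0$ and $O$. On such a channel, every nonnegative rate below $I(W_0;\hat W_0)-I(W_0;O)$ is an achievable secrecy rate ([2]; see [21] for general output alphabets).

Divide by $(m+1)n$, let $n\to\infty$, and then let $m\to\infty$. This gives
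$$C_s\ge R_a+R'-4.5L\ge R^*-25.5L-\Gamma .\qquad∎$$

## Appendix III: Proof of Theorem 3

**a)** For part 1, write $M=[M_1\ M_2]$. The hypothesis says that $\|M_1\|^2\le\eta$. Since $M^TM\preceq2\,\mathrm{diag}(M_1^TM_1,M_2^TM_2)$, we have $\mathbf K_z\succeq(1+2\eta)^{-1}\mathbf I$ whenever $|z_1|\ge1$. Hence $\gamma\le L\log(2+2\eta)$.

If $G^TG\succeq A^TA$, then $\mathbf V_1^{-1}\succeq A^TA$, so $A\mathbf V_1A^T\preceq\mathbf I$. If $G^TG\succeq C^TC$, then $\mathbf U_1^{-1}\preceq\mathbf I+2G^TG\preceq2\mathbf V_1^{-1}$, so $\mathbf V_1\preceq2\mathbf U_1$. In both cases $\eta=2$ is admissible, and $\gamma\le L\log6<3L$.

**b)** For part 2, we first show that $\phi$ can be large at two vectors only if they are nearly parallel.

**Lemma 2.** If $\|z\|,\|z'\|\ge1$ and $\Delta=|z_1z_2'-z_2z_1'|>0$, then
$$
\phi(z)+\phi(z')\le\omega+2L+2L[\log(1/\Delta)]^+ .
$$

*Proof:* Let the $k$ columns of $E$ be orthonormal eigenvectors of $\mathbf K_z$ for all its eigenvalues that are at most 1. Then
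$$\phi(z)\le L-\tfrac12\log\det(E^T\mathbf K_zE).$$
Define $E'$ and $k'$ likewise for $z'$, and assume $k\ge k'$. Empty determinants equal 1. Set
$$
J=\begin{bmatrix}z_1E^T&z_2E^T\\ z_1'E'^T&z_2'E'^T\end{bmatrix}.
$$
Since $\|E^TE'\|\le1$, taking a Schur complement gives
$$\det(JJ^T)\ge\|z\|^{2k}\big(\Delta^2/\|z\|^2\big)^{k'}\ge\min\{1,\Delta\}^{4L}.$$
Fischer's inequality, followed by eigenvalue interlacing with $\mathbf K\preceq\mathbf I$, gives
$$
\det(E^T\mathbf K_zE)\det(E'^T\mathbf K_{z'}E')\ge\det(J\mathbf KJ^T)\ge\det(JJ^T)\det\mathbf K .
$$
Taking logarithms proves the lemma. ∎

**c)** A superscript $(y)$ marks quantities for the channel with $yB$ in place of $B$. Unmarked quantities refer to $y=1$. The matrix $\Psi$ does not depend on $y$, and (2) gives $\frac14\boldsymbol\Sigma\preceq\boldsymbol\Sigma^{(y)}\preceq\boldsymbol\Sigma$. It follows that $\omega^{(y)}\ge\omega$ and
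$$
(\mathbf K^{(y)})^{-1}\preceq4\,\mathrm{diag}(\mathbf I,y\mathbf I)\,\mathbf K^{-1}\,\mathrm{diag}(\mathbf I,y\mathbf I).
$$
Hence $\phi^{(y)}(p,q)\le\phi(p,q/y)+2L$. So if $\gamma^{(y)}>(9+t)L$, there are integers $p\ge1$ and $q\ne0$ with
$$
\phi(p,q/y)>\omega/2+(7+t)L .\tag{21}
$$

Suppose that some triple $(p,q,y)$ satisfies (21), since otherwise there is nothing to prove. Because $\phi(z)\to0$ as $\|z\|\to\infty$, there is such a triple $(p_0,q_0,y_0)$ with $p_0$ maximal. Put $\vartheta=q_0/(p_0y_0)$ and $\epsilon=2^{-6-t}$. By Lemma 2, every triple satisfying (21) obeys
$$
1\le p\le p_0,\qquad|q/y-p\vartheta|<\epsilon/p_0 .
$$

Since $|q|/y\ge\frac12$ and $\epsilon<\frac14$, the integer $q$ has the sign of $\vartheta$, and $\frac23p|\vartheta|<|q|<4p|\vartheta|$. For each $p$ there are thus at most $4p|\vartheta|$ possible values of $q$. Each confines $1/y$ to an interval of length $2\epsilon/(p_0|q|)\le3\epsilon/(p_0p|\vartheta|)$.

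Summing over $q$ and over $p\le p_0$, the possible values of $1/y$ have measure at most $12\epsilon$. The corresponding values of $y\in[1,2]$ have measure at most $48\epsilon<2^{-t}$. ∎
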